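# How Many Candidate Steps Does Direct Advantage Policy Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Advantage Policy Optimization (DAPO) regresses step-level log policy ratios on advantages. Its improvement theorem assumes that every possible next step occurs in the training data. Its implementation samples $M$ candidate steps per state and centers their values at the sample mean. We determine how much of the theorem survives when unsampled steps keep their relative probabilities. With the true state value as baseline, DAPO never lowers the value, on any dataset. With the sample mean, it can lower the expected value even if the critic is exact. For horizon $H$ and KL coefficient $\beta\le1$, the worst-case loss is $\Theta(\min\{1,H/(\beta M)\})$, with no dependence on the number of actions. Yet the mean is the only continuous statistic of the sampled values whose worst-case loss vanishes as $M\to\infty$. In particular, the log-partition baseline fails. We also find the tight dependence on critic error and give a clipped baseline that removes the $H/(\beta M)$ term.

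## 1 Introduction

Step-level reinforcement learning trains a language model on individual reasoning steps. In DAPO, introduced by Liu et al. [1], a critic is first fitted to the value function of a reference policy $\pi_{\rm ref}$. The log ratio $\log(\pi/\pi_{\rm ref})$ is then regressed on the advantage divided by $\beta$. Theorem 3.2 of [1] shows that the minimizer is at least as good as $\pi_{\rm ref}$, provided the advantages are exact and every action has positive training weight.

An action here is a whole line of text, so no dataset meets this condition. The experiments of [1] take 16 candidate steps per state, subtract their average critic value, and train on the distinct candidates. We ask: **how many candidates are needed for this update to be safe?**

In a policy gradient estimate, subtracting the sample mean only rescales the expectation. In a regression, the baseline also decides how much probability is left for the steps that were not sampled. One unusually good candidate raises the baseline, lowers the targets of all other candidates, and releases their probability to steps that were never evaluated. One unusually bad candidate cannot undo this, because the unsampled steps have little probability to give back.

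Our contributions are the following.

- We prove monotonic improvement without any coverage condition when the baseline is the true value (Theorem 3.3).
- We show that the sample mean costs at most $H/(\beta M)$ and that this rate is attained (Theorems 3.4 and 3.5). For fixed $M$ and $\beta$, one update can take the value from nearly 1 to nearly 0 (Theorem 3.6).
- We show that every other continuous statistic has a loss that persists as $M\to\infty$ (Theorem 3.7).
- We give tight rates for an inexact critic, and a baseline whose worst-case rate does not involve $M$ (Theorems 3.4 and 3.5).

### 1.1 Related Work

**Regression on advantages.** Kimi k1.5 [2] uses the same loss on whole responses. Xu et al. [3] compute its population minimizer. They also prove a bandit improvement bound for a finite realizable class $\Pi$ with bounded log ratios, with an error that scales as $\sqrt{\log|\Pi|/M}$. Sakhi et al. [4] classify population solutions by whether the targets sum to more or less than one, and Lemma 3.1 extends that distinction to partial support. They replace the log-partition baseline of A\*-PO [5] by the mean minus $\beta$. Huang et al. [6] prove convergence for the mean and log-partition baselines with softmax linear policies in contextual bandits.

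These analyses rely on full support or on a policy class that generalizes between actions. We study the complementary case of exact fitting with arbitrarily many actions. Our bounds cover multiple steps, contain no complexity or density-ratio factor, and have matching lower bounds.

**Unsampled actions.** Danihelka et al. [7] obtain improvement from a few evaluated actions by assigning the policy's value to the others inside a normalized update. Theorem 3.3 is an analogue for DAPO's unnormalized regression. Leaving poorly observed actions at their reference probabilities is the idea of Laroche et al. [8], which we borrow for the baseline $b_S$ below. Razin et al. [9] study the movement of probability to unintended responses in preference learning. Chung et al. [10] show that baselines affect more than the variance of policy gradient methods.

## 2 Preliminaries

**Step-level MDP.** A *problem* is a finite tree of depth at most $H$ with root $s_0$, rewards in $[0,1]$ at the leaves, and a strictly positive policy $\pi_{\rm ref}$. Action $a$ leads from state $s$ to state $sa$. We treat one prompt, and our upper bounds can be averaged over prompts. Throughout, $0<\beta\le1$.

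**Value functions.** Let $V^\pi(s)$ be the expected final reward from $s$. Write $V=V^{\pi_{\rm ref}}$ and $A(s,a)=V(sa)-V(s)$. Let $\mathbb E^\pi[f]$ denote the expected sum of $f$ over the nonterminal states visited by $\pi$. The regularized value is $V^\pi_\beta(s_0)=V^\pi(s_0)-\beta\,\mathbb E^\pi[\mathrm{KL}(\pi\|\pi_{\rm ref})]$.

**Assumption 2.1 (Frozen critic).** The critic $\hat V$ is a fixed $[0,1]$-valued function with $|\hat V-V|\le\varepsilon$ at every state. We write
$$\varepsilon_\beta:=\min\{\varepsilon,\ \varepsilon^2/\beta\}.$$

**Performance difference lemma.** Advantages telescope along a path, which gives the following case of the lemma of Kakade and Langford [11].

**Lemma 2.1.** *Let $G^\pi(s)=\sum_a\pi(a|s)A(s,a)$. Then $V^\pi(s_0)-V(s_0)=\mathbb E^\pi[G^\pi]$.*

## 3 DAPO with Finitely Many Candidates

We describe the update in Section 3.1, list the baselines in Section 3.2, and state the results in Section 3.3. Proofs are in the Appendix.

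### 3.1 Policy Objective

Fix a nonterminal state $s$ and write $\pi_a=\pi_{\rm ref}(a|s)$ and $Q_a=\hat V(sa)$. Let $v$ and $\sigma^2$ be the mean and variance of $Q$ under $\pi$. Draw candidates $a_1,\dots,a_M$ independently from $\pi$. Let $S$ be the set of distinct candidates, $U$ its complement, and $u=\pi(U)$.

Given a baseline $b$, put $x_a=(Q_a-b)/\beta$ for every action. The new distribution $q=\pi^+(\cdot|s)$ minimizes
$$\sum_{a\in S}\nu_a\Big(x_a-\log\frac{q_a}{\pi_a}\Big)^2 \tag{3.1}$$
over the simplex. The weights $\nu_a>0$ are arbitrary; they are uniform in [1]. Define the targets $t_a=\pi_ae^{x_a}$ and their total $T=\sum_{a\in S}t_a$.

**Lemma 3.1.** *Minimizers of (3.1) exist, and each satisfies the following.*

- *(a) If $T\le1$ and $U\ne\emptyset$, then $q=t$ on $S$.*
- *(b) If $T>1$, then $q\le t$ on $S$ and $q=0$ on $U$.*
- *(c) If $T\le1$ and $U=\emptyset$, then $q\ge t$.*

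The loss does not say how the mass $q(U)$ is divided, so we need a convention.

**Assumption 3.1 (No generalization).** The chosen minimizer is proportional to $\pi$ on $U$.

For a given $q(U)$, this is the division closest to $\pi$ in KL divergence. It also results from training only the logits of the candidates.

Candidates are drawn independently at different states, and all choices at a state depend only on its own candidates. Since a path visits each state at most once,
$$\mathbb E\,V^{\pi^+}(s_0)=V^{\bar\pi}(s_0),\qquad \bar\pi:=\mathbb E\,\pi^+. \tag{3.2}$$

The *gap filter* of [1] skips a state if its candidates' values span less than $0.1$. Our upper bounds allow any such filter. At a skipped state we set $q=\pi$ and $S=\emptyset$.

### 3.2 Baselines

The baseline of [1] and its most obvious alternative are
$$b_{\rm mean}=\frac1M\sum_{i=1}^MQ_{a_i},\qquad b_{\rm critic}=\hat V(s).$$
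The first has sampling noise, while the second inherits the critic's error at $s$. We propose a third:
$$b_S=\beta\log\frac{\sum_{a\in S}\pi_ae^{Q_a/\beta}}{\sum_{a\in S}\pi_a},\qquad b_{\rm clip}=\text{the point of }[\hat V(s)-2\varepsilon,\ \hat V(s)+2\varepsilon]\text{ nearest to }b_S .$$

The baseline $b_S$ preserves the total probability of $S$. It uses the reference probabilities of the candidates, which (3.1) already requires. The clipping interval contains $v$, so $b_{\rm clip}$ lies between $v$ and $b_S$, and $|b_{\rm clip}-v|\le4\varepsilon$.

### 3.3 Theoretical Analysis

Our upper bounds come from one deterministic inequality.

**Lemma 3.2.** *Let $S$ be any nonempty set and let $b\in[0,1]$. Put $\delta=\frac12\|q-\pi\|_1$ and $B=\sum_{a\in S}\pi_a\min\{1,x_a^2\}$. There is a $\theta\in[-1/\beta,1]$ such that*
$$\sum_aq_aQ_a-v\ \ge\ \theta(b-v)+\frac\beta4\max\{\theta^2\sigma^2,\ \delta^2,\ B\}. \tag{3.3}$$
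*If $b$ lies between $v$ and $b_S$, then $\theta$ can be chosen with $\theta(b-v)\ge0$.*

When $\sigma>0$, minimizing over $\theta$ gives
$$\sum_aq_aQ_a-v\ \ge\ -\frac1\beta\Big(\frac{b-v}{\sigma}\Big)^2. \tag{3.4}$$
So the loss is controlled by the *square* of the baseline's error, measured in standard deviations. This is why sampling noise of order $M^{-1/2}$ costs only order $M^{-1}$.

We measure the gain available from the candidates at $s$ by
$$\Lambda(s)=\sum_{a\in S}\pi_a\min\{\beta,\ A(s,a)^2/\beta\}.$$

**Theorem 3.3 (Monotonic improvement without coverage).** *Let $\varepsilon=0$ and $b=V(s)$ at every state. For arbitrary sets $S$,*
$$V^{\pi^+}(s_0)-V(s_0)\ge\tfrac14\mathbb E^{\pi^+}[\Lambda]\ge0\qquad\text{and}\qquad V_\beta^{\pi^+}(s_0)\ge V(s_0).$$

**Theorem 3.4 (Estimated baselines).**

*(i) With $b_{\rm mean}$ and $\varepsilon=0$,*
$$\mathbb E\,V^{\pi^+}(s_0)\ge V(s_0)-\frac{H}{\beta M}.$$
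*With $b_{\rm mean}$ and any $\varepsilon$,*
$$\mathbb E\,V^{\pi^+}(s_0)-V(s_0)\ge\frac1{48}\mathbb E^{\bar\pi}[\mathbb E\Lambda]-\frac{3H}{\beta M}-17H\varepsilon_\beta .$$

*(ii) With $b_{\rm critic}$, every dataset gives $V^{\pi^+}(s_0)\ge V(s_0)-4H\varepsilon/\beta$.*

*(iii) With $b_{\rm clip}$, every dataset gives*
$$V^{\pi^+}(s_0)-V(s_0)\ge\frac1{48}\mathbb E^{\pi^+}[\Lambda]-18H\varepsilon_\beta .$$

Each of these error terms is necessary. Define the *worst-case loss* $\mathcal D$ as the supremum of $V(s_0)-\mathbb E\,V^{\pi^+}(s_0)$ over problems of depth at most $H$ and critics of error at most $\varepsilon$, without a filter.

**Theorem 3.5 (Tight rates).** *Let $H\ge1$, $M\ge2$ and $0\le\varepsilon\le1/8$. Up to absolute constants, for any choice of weights, $\mathcal D$ is as follows.*

| Baseline | Worst-case loss $\mathcal D$ |
|---|---|
| $b_{\rm mean}$ | $\min\{1,\ H/(\beta M)+H\varepsilon_\beta\}$ |
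| $b_{\rm critic}$ | $\min\{1,\ H\varepsilon/\beta\}$ |
| $b_{\rm clip}$ | $\min\{1,\ H\varepsilon_\beta\}$ |

*The lower bound of order $\min\{1,H/(\beta M)\}$ for $b_{\rm mean}$ also holds with the gap filter.*

This answers our question. With an exact critic, order $H/(\beta\alpha)$ candidates per state are necessary and sufficient to keep DAPO's worst-case loss below a small tolerance $\alpha$. With too few, almost all of the value can be lost.

**Theorem 3.6 (Collapse).** *Fix $M\ge2$, $\beta$ and $\alpha\in(0,1/2)$. There is a problem with three actions per state and $V(s_0)=1-\alpha$ on which DAPO, with $b_{\rm mean}$, an exact critic and no filter, has $\mathbb E\,V^{\pi^+}(s_0)\le\alpha$. This holds without Assumption 3.1.*

One might hope to do better with another statistic of the sampled values. Let $\hat P$ be the empirical law of $Q_{a_1},\dots,Q_{a_M}$.

**Theorem 3.7 (Only the mean is asymptotically safe).** *Fix $H\ge1$ and $\beta$, and let $\varepsilon=0$. Let $b=\Phi(\hat P)$, where $\Phi$ is a weakly continuous real function on probability laws on $[0,1]$ that does not depend on $M$. If $\Phi$ is the mean, then $\mathcal D\to0$ as $M\to\infty$. Otherwise $\liminf_{M\to\infty}\mathcal D>0$.*

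The second case includes the shifted mean of [4]. It also includes the log-partition baseline $\beta\log\int e^{z/\beta}\,d\hat P(z)$, whose population version makes the targets sum to one. The mean is often viewed as a rough substitute for that normalizer [2, 3]. Without generalization to unsampled actions, only the mean becomes safe as $M$ grows.

## 4 Examples

### 4.1 Setup

We evaluate two problems analytically at the settings of [1]: $M=16$, $\beta=0.01$ and the gap filter. The critic is exact. Each problem is a chain in which a main action continues with probability $1-u$ and all other actions end the response.

**Long tail.** Here $H=20$, $u=0.02$, and the end of the chain has reward $0.7$. The other actions are equally likely. One fifth of them have reward 1, the rest have reward 0, and their number tends to infinity.

**Three actions.** A correct action has probability $up$ and a wrong action has probability $u(1-p)$. The end of the chain has reward $p=0.8$. We let $H\to\infty$ and then $u\to0$.

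### 4.2 Main Results

| Problem | Reference value | After DAPO with $b_{\rm mean}$ | After DAPO with $b_{\rm clip}$ |
|---|---|---|---|
| Long tail | $\approx0.534$ | $<0.37$ | at least the reference value |
| Three actions | $0.8$ | $\approx0.079$ | at least the reference value |

The entries for $b_{\rm mean}$ are expectations, computed in Appendix A.8. The last column follows from Theorem 3.4(iii).

## 5 Discussion, Limitations, and Future Work

DAPO's improvement guarantee does not need the data to cover the action space, but it does need an accurate baseline. The sample mean is the only continuous statistic that is safe in the limit, and it pays $H/(\beta M)$. Using the candidates' reference probabilities removes this cost.

Our analysis concerns one update, exact minimization, and a uniform bound on critic error. The upper bounds depend on Assumption 3.1, which a neural network need not satisfy. The lower bounds are worst-case statements and do not contradict the gains measured in [1]. The clipped baseline needs a bound on $\varepsilon$, and we have not tested it on language models. Extending the rates to parameters shared between states, and to critics that are accurate only on average, remains open.

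# Appendix

## A Proofs

### A.1 Proof of Lemma 3.1

The loss is lower semicontinuous on a compact set and finite at $\pi$, so a minimizer exists. Its $a$-th term strictly decreases in $q_a$ up to $t_a$ and strictly increases afterwards.

In case (a), zero loss is attainable.

In case (b), some $a\in S$ has $q_a<t_a$. If some $a'\in S$ had $q_{a'}>t_{a'}$, or some $a'\in U$ had $q_{a'}>0$, moving a little mass from $a'$ to $a$ would reduce the loss.

In case (c), $q_a<t_a$ would force $q_{a'}>t_{a'}$ for some $a'$, and the same move applies. ∎

### A.2 Proof of Lemma 3.2

Let $w_a=q_a/\pi_a$ and $F_\theta(w,x)=(w-1)(x-\theta)+\theta x$. Since $\sum_a\pi_ax_a=(v-b)/\beta$, every $\theta$ satisfies
$$\sum_aq_aQ_a-v=\theta(b-v)+\beta R,\qquad R:=\sum_a\pi_aF_\theta(w_a,x_a).$$
If $U\neq\emptyset$, then $w$ equals a constant $\rho$ on $U$. As $F_\theta$ is affine in $x$, the set $U$ contributes $uF_\theta(\rho,x_U)$ to $R$, where $x_U=u^{-1}\sum_U\pi_ax_a$. Note that $|x_a|\le1/\beta$ for every $a$.

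**Step 1: a scalar inequality.** Put
$$h(w)=w\log w-w+1,\qquad g_\theta(x)=F_\theta(e^x,x)=x(e^x-1)-\theta(e^x-1-x),$$
and $k_\theta(x)=\frac14\min\{x^2,\max(1,\theta^2)\}$. We claim that
$$g_\theta(x)\ge\max\{h(e^x),\ k_\theta(x)\}\qquad\text{for all }\theta\le1. \tag{A.1}$$

First, $g_\theta(x)\ge g_1(x)=h(e^x)$, because $e^x\ge1+x$.

Next, $g_1(x)/x^2=\int_0^1re^{rx}\,dr$ increases in $x$, the function $g_1$ decreases on $(-\infty,0]$, and $g_1(-1)=1-2/e>1/4$. Hence $g_1(x)\ge\frac14\min\{x^2,1\}$, which settles $|\theta|\le1$.

Finally let $\theta<-1$. For $x\ge0$ we have $g_\theta(x)\ge x(e^x-1)\ge x^2$. For $x=-y<0$,
$$g_\theta(x)=y(1-e^{-y})+|\theta|(e^{-y}-1+y)\ge y\min\{y,|\theta|\}\ge\min\{x^2,\theta^2\}.$$

**Step 2: choice of $\theta$.** We find $\theta$ and numbers $\omega_a>0$, for $a\in S$, with three properties:

- (P1) The contribution of $U$ to $R$ is at least $u\theta^2$.
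- (P2) $F_\theta(w_a,x_a)\ge\max\{h(\omega_a),k_\theta(x_a)\}$ for $a\in S$.
- (P3) $\delta\le\sum_S\pi_a|\omega_a-1|$.

Property (P3) always holds for $\omega=w$, since $\sum_U|q_a-\pi_a|=|q(U)-u|\le\sum_S|q_a-\pi_a|$. We also use the identity $F_1(w,x)=1+w(x-1)$. Consider the cases of Lemma 3.1.

*Case (a).* Take $\theta=\min\{x_U,1\}$ and $\omega=w=e^x$. If $x_U\le1$, then $F_\theta(\rho,x_U)=\theta^2$. Otherwise $F_1(\rho,x_U)\ge1$. This gives (P1), and (P2) is (A.1).

*Case (b).* Take $\theta=1$ and $\omega=w$. Property (P1) holds because $F_1(0,x)=1$. On $S$ we have $\log w_a\le x_a$, which gives both $F_1(w_a,x_a)\ge h(w_a)$ and $F_1(w_a,x_a)\ge g_1(\min\{x_a,1\})\ge k_1(x_a)$.

*Case (c).* Take $\theta=-1/\beta$ and $\omega=e^x$. Property (P1) is vacuous. Since $x_a\ge\theta$ and $w_a\ge e^{x_a}$, we have $F_\theta(w_a,x_a)\ge g_\theta(x_a)$, which gives (P2). Also $\delta=\sum\pi_a(1-w_a)_+\le\sum\pi_a(1-e^{x_a})_+$, which gives (P3).

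**Step 3: three lower bounds on $R$.** Properties (P1) and (P2) give $R\ge B/4$ directly.

Since $|Q_a-b|\le1$ and $|\theta|\le1/\beta$, every action satisfies $\theta^2(Q_a-b)^2\le\min\{x_a^2,\theta^2\}$. Therefore
$$R\ge\tfrac14\theta^2\sum_a\pi_a(Q_a-b)^2\ge\tfrac14\theta^2\sigma^2 .$$

From $h(1)=h'(1)=0$ and $h''(w)=1/w$ we get $h(\omega)\ge h(1+|\omega-1|)$ and $h(1+\delta)\ge\delta^2/4$. The map $y\mapsto h(1+y)$ is convex and increasing on $[0,\infty)$ and vanishes at 0. Jensen's inequality and (P3) now give $R\ge h(1+\delta)\ge\delta^2/4$. This proves (3.3).

**Step 4: baselines between $v$ and $b_S$.** We have $T=(1-u)e^{(b_S-b)/\beta}$. Suppose the choice in Step 2 gives $\theta(b-v)<0$.

- If $v<b\le b_S$, then $\theta<0$ and $T\ge1-u$. Either case (a) holds with $x_U<0$ and $\rho\le1$, or case (c) holds with $T=1$ and hence $q=t$.
- If $b_S\le b<v$, then $\theta>0$ and $T\le1-u$. So case (a) holds with $x_U>0$ and $\rho\ge1$.

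In each situation $w=e^x$ on $S$, and either $U$ is empty or $F_0(\rho,x_U)=(\rho-1)x_U\ge0$. Thus (P1)–(P3) also hold with $\theta=0$, and Step 3 applies to that choice. ∎

### A.3 Proof of Theorem 3.3

Here $b=v$ and $\beta B=\Lambda(s)$. The first claim follows from Lemmas 3.2 and 2.1.

For the second, Jensen's inequality gives $T+ue^{x_U}\ge\exp(\sum_a\pi_ax_a)=1$, where the term $ue^{x_U}$ is absent if $U=\emptyset$. So $\rho=(1-T)/u\le e^{x_U}$ in case (a), and $q=t$ in case (c). In all three cases, therefore, $w_a\le e^{x_a}$ on $S$ and $w_a\le e^{x_U}$ on $U$. It follows that
$$\beta\,\mathrm{KL}(q\|\pi)\le\beta\sum_aq_ax_a=G^{\pi^+}(s).$$
Now apply Lemma 2.1. ∎

### A.4 Proof of Theorem 3.4

By Lemma 2.1 and (3.2), it suffices to bound $G=G^{\pi^+}(s)$ at each state. The final bounds below are trivial at skipped states. At other states, Assumption 2.1 gives
$$G\ge\sum_aq_aQ_a-v-2\varepsilon\delta. \tag{A.2}$$

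Let $m(z)=\min\{\beta,z^2/\beta\}$. Then $\sqrt m$ is subadditive and nondecreasing in $|z|$, and $m(k\varepsilon)\le k^2\varepsilon_\beta$ for $k\ge1$. Since $|A(s,a)|\le|Q_a-b|+|b-v|+2\varepsilon$,
$$\beta B=\sum_S\pi_a\,m(Q_a-b)\ge\tfrac13\Lambda-m(b-v)-4\varepsilon_\beta .$$
Also, since $\delta\le1$,
$$2\varepsilon\delta-\beta\delta^2/16\le\min\{2\varepsilon,16\varepsilon^2/\beta\}\le16\varepsilon_\beta.$$
Bound the maximum in (3.3) below by the average with weights $\frac12,\frac14,\frac14$. Together with (A.2), this gives
$$G\ge\frac{\Lambda}{48}+\Big[\theta(b-v)+\frac{\beta\theta^2\sigma^2}8\Big]-\frac{m(b-v)}{16}-\frac{65}4\varepsilon_\beta. \tag{A.3}$$

(i) Let $Z=(b-v)^2/\sigma^2$. If $\sigma=0$, then $b=v$ and we set $Z=0$. In either case $\mathbb EZ\le1/M$. For $\varepsilon=0$, (3.3) gives $G\ge-Z/\beta$, which proves the first claim. In general, the bracket in (A.3) is at least $-2Z/\beta$, and $m(b-v)\le Z/\beta$. Hence $G\ge\Lambda/48-3Z/\beta-17\varepsilon_\beta$.

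(ii) Here $|b-v|\le2\varepsilon$. By (3.3) and (A.2), $G\ge-2\varepsilon/\beta-2\varepsilon\ge-4\varepsilon/\beta$.

(iii) By the last part of Lemma 3.2, the bracket in (A.3) can be taken nonnegative. Moreover $m(b-v)\le m(4\varepsilon)\le16\varepsilon_\beta$. Hence $G\ge\Lambda/48-18\varepsilon_\beta$. ∎

### A.5 Proof of Theorem 3.5

The upper bounds follow from Theorem 3.4 and $\mathcal D\le1$. For the lower bounds we use the following observation.

**Diffuse limit.** Suppose a state has one main action of probability $p$, and every other action has probability $O(1/N)$. Suppose also that the baseline is bounded. For large $N$, case (a) or (b) of Lemma 3.1 holds. The non-main candidates then have total probability $O(1/N)$ both before and after the update. So as $N\to\infty$, the main action receives probability $\min\{1,pe^{x}\}$ if it is sampled, and $p$ otherwise. The remaining mass is divided in proportion to $\pi$, up to $o(1)$ in total variation.

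**Sampling error for $b_{\rm mean}$.** Use the exact critic and put
$$n=\min\{H,M\},\qquad \gamma=\frac1{30M},\qquad \kappa=\min\Big\{1,\frac1{\beta M}\Big\}.$$
Take a chain $s_0,\dots,s_n$, where $s_n$ is a leaf of reward $1/2$. At each earlier state, the main action continues with probability $1-\gamma$. There are also $4N$ terminating tail actions, each of probability $\gamma/(4N)$. Of these, $N$ have reward 1 and the rest have reward 0. Then
$$V(s_i)=\tfrac14+\tfrac14(1-\gamma)^{n-i}\le\tfrac12.$$
Let $N\to\infty$, and let $\bar q_i$ be the limiting expected probability of the main action at $s_i$. By (3.2), the new expected value tends to $\frac14+\frac14\prod_i\bar q_i$. There are three events to consider at $s_i$.

- No tail action is sampled. Then nothing changes.
- Exactly one candidate is a tail action, and its reward is 1. This has probability $\frac{M\gamma}4(1-\gamma)^{M-1}\ge\frac1{120}\cdot\frac{29}{30}$. The gap is at least $1/2$, so the filter keeps the state. The main action has $x\le-\kappa/2$ and loses at least $(1-\gamma)(1-e^{-\kappa/2})\ge\frac{29}{30}\cdot\frac\kappa3$.
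- All other outcomes have total probability at most $M\gamma=1/30$. On them, the main action gains at most $\gamma\le\kappa/30$.

Since $\frac1{360}(\frac{29}{30})^2-\frac1{900}>\frac1{700}$, we obtain $\bar q_i\le(1-\gamma)(1-\kappa/700)$. The limiting loss is therefore at least
$$\tfrac14\cdot\tfrac{29}{30}\big(1-e^{-n\kappa/700}\big).$$
As $n\kappa\ge\min\{1,H/(\beta M)\}$, this has the required order.

**Critic error for $b_{\rm mean}$ and $b_{\rm clip}$.** Assume $\varepsilon>0$. Give each state a label $z$, starting from $1/2$. Two equally likely actions change the label by $\pm\varepsilon/2$. Stop when the label leaves $(1/4,3/4)$ or the depth reaches $H$, and pay the label. Then $V$ equals the label. The critic is exact at the root and gives the child labeled $z\pm\varepsilon/2$ the score $z\mp\varepsilon/2$.

Let $n_\pm$ count the candidates of each kind. We claim that for both baselines
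$$q_+\le\tfrac12\exp\Big(-\frac\varepsilon\beta\cdot\frac{n_+n_-}{M^2}\Big). \tag{A.4}$$
Both scores lie within $2\varepsilon$ of $\hat V(s)$, so $b_{\rm clip}=b_S$. If $n_+n_-=0$, neither baseline changes the policy. Now suppose $n_+n_->0$.

- For $b_{\rm mean}$, we have $x_+=-\varepsilon n_-/(\beta M)$ and $x_-=\varepsilon n_+/(\beta M)$. Case (b) gives $q_+\le\frac12e^{x_+}$, and case (c) gives $q_+\le1-\frac12e^{x_-}\le\frac12e^{-x_-}$.
- For $b_S$, we have $T=1$ and $b_S\ge z$, so $q_+=t_+\le\frac12e^{-\varepsilon/(2\beta)}$.

This proves (A.4). We have $\mathbb E[n_+n_-]/M^2=(M-1)/(4M)\ge1/8$, and $1-e^{-ry}\ge\frac r2\min\{1,y\}$ for $r\in[0,1]$ and $y\ge0$. Hence $\mathbb Eq_+\le\frac12-\frac1{32}\min\{1,\varepsilon/\beta\}$. Under $\bar\pi$, the label thus has drift at most $-\varepsilon_\beta/32$ until the stopping time $\tau$.

Write the Doob decomposition as $z_\tau-\frac12=Y_\tau-C_\tau$, with $Y$ a martingale and $C_\tau\ge\varepsilon_\beta\tau/32$. The loss is $L=\mathbb EC_\tau$. Since $\varepsilon^2\le\varepsilon_\beta$,
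$$\mathbb EY_\tau^2\le\varepsilon^2\,\mathbb E\tau/4\le8L.$$
If $\Pr(\tau=H)\ge1/2$, then $L\ge H\varepsilon_\beta/64$. Otherwise $\frac18\le\mathbb E|z_\tau-\frac12|\le\sqrt{8L}+L$, so $L$ is at least an absolute constant. For $b_{\rm mean}$, taking the worse of this problem and the previous one gives the stated rate.

**Critic error for $b_{\rm critic}$.** Take a chain of length $H$ with final reward $1/2$. At each state, a second action of probability $\gamma$ terminates with reward 0. Let $\hat V(s_i)=V(s_i)+(-1)^i\varepsilon$ on the chain, and let $\hat V$ be exact elsewhere.

As $\gamma\to0$, all candidates are main actions with probability tending to 1. At each even $i<H$, the main action then has $x\to-2\varepsilon/\beta$ and case (a) applies. So the new expected value is at most $\frac12e^{-H\varepsilon/\beta}+o(1)$, while $V(s_0)\to\frac12$. ∎

**Remark A.1 (Binary rewards).** The lower bounds hold for binary rewards with one extra step. Replace a leaf of reward $r\in(0,1)$ by a state with $N$ correct actions of probability $r/N$ and $N$ wrong actions of probability $(1-r)/N$. As in the diffuse limit, the update changes this distribution by $o(1)$.

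### A.6 Proof of Theorem 3.6

Fix $\lambda>0$ and a small $d>0$. Implied constants may depend on $M$, $\beta$ and $\lambda$. Label the root $1-\alpha$. At a state labeled $z$, put $z'=z/(1-d^2)$ and offer three actions:

- *up*, with probability $(1-d^2)/3$, leading to label $z'+2d$;
- *down*, with probability $2(1-d^2)/3$, leading to label $z'-d$;
- *fail*, with probability $d^2$, terminating with reward 0.

Stop when the label leaves $[d,1-3d]$ or the depth reaches $H$, and pay the label. For small $d$, all labels lie in $[0,1]$ and $V$ equals the label.

The action *fail* is sampled with probability $O(d^2)$. Suppose it is not sampled. If *up* is sampled, Lemma 3.1 gives $q_{\rm up}\le t_{\rm up}=\frac13+O(d)$. Otherwise all candidates are *down*, so $q_{\rm down}=\pi_{\rm down}$ and again $q_{\rm up}\le\frac13+O(d)$. Writing $\bar q=\mathbb Eq$, we get $\bar q_{\rm up}\le\frac13+O(d)$.

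With probability bounded below in terms of $M$, the candidates are $M-1$ copies of *up* and one *down*. Then $b=z'+(2-3/M)d$ and
$$T=1-(2-3/M)\,d/\beta+O(d^2)<1 .$$
Every minimizer gives the remaining mass to *fail*. Hence $\bar q_{\rm up}+\bar q_{\rm down}\le1-cd$ for some $c=c(M,\beta)>0$. It follows that
$$\bar q_{\rm up}e^{2\lambda d}+\bar q_{\rm down}e^{-\lambda d}\le(1-cd)e^{-\lambda d}+\big(\tfrac13+O(d)\big)\big(e^{2\lambda d}-e^{-\lambda d}\big)=1-cd+O(d^2).$$

Let $W=e^{\lambda z}$, with $W=0$ after *fail*. Since $z'=z+O(d^2)$, for small $d$ each step under $\bar\pi$ multiplies $W$ by at most $1-cd/2$ in conditional expectation.

By optional stopping, an exit above $1-3d$ has probability at most $e^{-\lambda(\alpha-3d)}$. Reaching depth $H$ without failing has probability at most $e^\lambda(1-cd/2)^H$. Every other outcome pays less than $d$. Thus
$$\mathbb E\,V^{\pi^+}(s_0)\le e^{-\lambda(\alpha-3d)}+e^\lambda(1-cd/2)^H+d.$$
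Choose $\lambda$ large, then $d$ small, then $H$ large. ∎

### A.7 Proof of Theorem 3.7

For the mean, apply Theorem 3.4(i). Otherwise, some law $P_0$ with mean $\mu$ has $\Phi(P_0)\ne\mu$. By continuity, we may take $P_0$ finitely supported with $0<\mu<1$. Choose $z\in(0,1)$ strictly between $\mu$ and $\Phi(P_0)$. Let $P$ be the mixture of $P_0$, with weight $1-p$, and the point mass at $z$, with weight $p$. For small $p>0$, the point $z$ is strictly between $\mu$ and $\Phi(P)$.

Build a problem of depth one. Its main action has probability $p$ and reward $z$. Each atom of $(1-p)P_0$ is split into $N$ equally likely actions with that atom's reward. The sampled rewards have law $P$ for every $N$, and $\Phi$ is bounded by compactness.

Let $N\to\infty$ and then $M\to\infty$. The main action is sampled with probability tending to 1, and $\Phi(\hat P)\to\Phi(P)$ in probability. By the diffuse limit, the expected change in value tends to
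$$(p'-p)(z-\mu),\qquad p'=\min\{1,\ pe^{(z-\Phi(P))/\beta}\}.$$
The factor $p'-p$ has the sign of $z-\Phi(P)$, which is opposite to the sign of $z-\mu$. So the limit is strictly negative. ∎

### A.8 Calculations for Section 4

**Long tail.** The reference value is $0.2+0.5(0.98)^{20}\approx0.534$, and every state on the chain has value at most $0.7$. We argue as in A.5. A single tail candidate, with reward 1, occurs with probability $16(0.004)(0.98)^{15}>0.0472$. It gives the main action $x\le-0.3/0.16=-1.875$. Therefore
$$\bar q_i\le0.98-0.0472\cdot0.98\,(1-e^{-1.875})+0.02\,(1-0.98^{16})<0.947 .$$
The new expected value is below $0.2+0.5(0.947)^{20}<0.37$.

**Three actions.** Every state on the chain has value $p$. If only the main action is sampled, nothing changes. A single non-main candidate that is correct occurs with probability $Mup+O(u^2)$. For small $u$, case (a) then gives the wrong action probability $\ell+O(u)$, where $\ell=1-e^{-(1-p)/(\beta M)}$, and gives the correct action $O(u)$. A single non-main candidate that is wrong leads to case (b) and leaves both with probability $O(u)$. All other samples have probability $O(u^2)$. Hence
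$$\bar\pi(\text{correct})=up+O(u^2),\qquad\bar\pi(\text{wrong})=u(1-p)+Mup\,\ell+O(u^2).$$
As $H\to\infty$ and then $u\to0$, the expected value tends to $p/(1+Mp\ell)$. At the stated settings, this is $0.8/\big(1+12.8(1-e^{-1.25})\big)\approx0.079$.
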